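\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\TV}{d_{\rm TV}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\br}{\langle\lambda\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{On the critical size of a trend in parameter estimation\\
for continuous-time stationary models with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
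A L\'evy-driven stationary process with short, intermediate or long memory
is observed on $[0,T]$ after an unknown deterministic trend has been added.
We ask how large the trend can be if the spectral parameter is still to be
estimated at rate $\sqrt T$, by any method. For Gaussian models the critical
size is exactly $T^{-1/4}$. If the driving noise has jumps, then every trend
of size $o((\log T)^{-s})$ can be tolerated, where $s>0$ is the smoothness
index of the kernel. We construct an estimator, not using the law of the
noise, whose normal limit is unaffected by such trends. The order
$(\log T)^{-s}$ is sharp for every noise with a Brownian component and
bounded jumps. For noise of finite variation, every vanishing size can be
tolerated.
\vskip2mm
\noindent
{\bf Keywords.} Trend; robust inference; L\'evy-driven linear process;
long memory; empirical characteristic function; minimax lower bound.
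\end{abstract}

\section{Introduction}

Estimators of spectral parameters are usually justified for centered
stationary processes, although detrended data keep some remainder of the
trend. This paper is about how large that remainder may be.

Let $\{Y(t),\,t\in\R\}$ be a centered stationary linear process whose
spectral density is known up to a scale factor and a parameter
$\theta\in\Theta\subset\R^p$. The task is to estimate $\theta$ from
\begin{equation}\label{obs}
X(t)=Y(t)+M(t),\qquad 0\le t\le T,
\end{equation}
where nothing is known about the deterministic function $M$ except a bound
on its size.

Heyde and Dai \cite{HD} in discrete time, and Ginovyan and Sahakyan
\cite{GS1} in continuous time, proved that smoothed periodograms keep their
limit laws when $|M(t)|\le Ct^{-\beta}$. They require $\beta>1/4$, together
with conditions on the memory and on the smoothing function. For
L\'evy-driven models and tapered data see \cite{GS2}. Larger trends can be
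handled when they are concentrated at low frequencies (see, e.g., K\"unsch
\cite{Ku}, McCloskey and Hill \cite{MH}), but this is an assumption on their
shape. These results concern particular estimators. They do not tell us
whether the exponent $1/4$ belongs to the periodogram or to the problem.

We show that the answer depends on whether the noise driving $Y$ has jumps.
For Gaussian models, no estimator attains the rate $\sqrt T$ under trends of
larger order than $T^{-1/4}$. For every non-Gaussian L\'evy noise with four
moments, a single estimator is $\sqrt T$-asymptotically normal for all
$\beta>0$ at once, and even for trends that decay logarithmically. We also
find the exact logarithmic order at which this ceases to be possible. It is
determined by the local smoothness of the kernel, and is the same for short,
intermediate and long memory.

That non-normality helps against perturbations of the data is an old idea in
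errors-in-variables regression (Reiers{\o}l \cite{Re}). In partially linear
regression, Mackey et al.\ \cite{MSZ} and Jin et al.\ \cite{JMS} found a
barrier at $n^{-1/4}$ for Gaussian noise and passed it for non-Gaussian
noise by using higher cumulants. Related corrections are given by Evdokimov
and Zeleneev \cite{EZ} and Bonhomme et al.\ \cite{BJNW}. In these works,
cancellation to a fixed order gives the parametric rate when the perturbation
is a negative power of the sample size. Under a logarithmic trend, all orders
must be removed while the variance stays bounded. We achieve this by working
on short time windows, where an uncertainty principle shows that the
infinite-dimensional nuisance acts in the limit as a quadratic polynomial.

Several ingredients are borrowed. Velasco \cite{Ve} estimates linear models
through the dependence of residuals, measured by characteristic functions.
Our contrast has the cross-multiplied form used in blind deconvolution by Xu
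et al.\ \cite{XLTK} and Gassiat et al.\ \cite{GLL}. The use of outer
functions in Lemma \ref{poly} is classical in harmonic analysis (see Koosis
\cite{Ko}). The lower bounds develop the method of matching moments (Lepski
et al.\ \cite{LNS}, Cai and Low \cite{CL}). Total variation bounds for
discretely observed L\'evy processes are given by Carpentier et al.\
\cite{CDM}.

We write $C$ and $c$ for positive constants that need not be the same at each
occurrence. For functions and measures,
$\wh g(\la)=\int e^{i\la t}g(dt)$. We put $\br=|\la|+|\la|^{-1}$ and
$\|M\|_T=\sup_{[0,T]}|M|$. Limits are taken as $T\to\infty$.

Section \ref{Model} specifies the model. Section \ref{AR} describes the
estimators and states the results, of which Theorem \ref{main} is the
principal one. The proofs occupy Section \ref{Proofs}.

\section{The model: L\'evy-driven processes with long, short and
intermediate memory}\label{Model}

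Let $\{L(t),\,t\in\R\}$ be a centered L\'evy process with
$\sigma_L^2:=EL(1)^2>0$ and $EL(1)^4<\infty$. Its characteristic exponent is
\[
\psi(y)=\log Ee^{iyL(1)}=-\tfrac12\sigma^2y^2+\int(e^{iyx}-1-iyx)\,\nu(dx).
\]
Note that $\psi'(0)=0$ and $|\psi''|\le\sigma_L^2$. The process in
(\ref{obs}) is
\begin{equation}\label{Y}
Y(t)=Y_\theta(t)=\int_\R a_\theta(t-r)\,dL(r).
\end{equation}
It has spectral density $\sigma_L^2|A_\theta|^2/2\pi$, where
$A_\theta=\wh a_\theta$, and it is Gaussian exactly when $\nu=0$. We regard
$X$ as a random element of $L^2[0,T]$.

The set $\Theta$ is compact, and the following assumptions are in force
throughout.
\begin{itemize}
\item[(A1)] For $\theta$ in a neighborhood of $\Theta$ and $\la\ne0$,
\[
A_\theta(\la)=|\la|^{-d(\theta)}(1+\la^2)^{(d(\theta)-s(\theta)-1)/2}
e^{\ell(\la,\theta)},\qquad d(\theta)<\tfrac12,\quad s(\theta)>-\tfrac12 .
\]
Here $d,s,\ell$ are infinitely differentiable,
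$\ell(-\la,\theta)=\overline{\ell(\la,\theta)}$, and each of the functions
$(\la\partial_\la)^l\partial_\theta^j\ell$, $l,j\ge0$, is bounded. The symbol
$\partial_\theta^j$ denotes any partial derivative of order $j$.
\item[(A2)] For distinct $\theta,\theta'\in\Theta$ and any unit vector
$\ee\in\R^p$, neither $|A_\theta/A_{\theta'}|$ nor
$\ee\cdot\nabla_\theta\log|A_\theta|$ is constant in $\la$.
\end{itemize}

Assumption (A2) is the usual identifiability of $\theta$ from the shape of
the spectral density. The model has {\sl long}, {\sl short} or
{\sl intermediate memory} according as $d(\theta)$ is positive, zero or
negative. Since $|A_\theta(\la)|\asymp|\la|^{-s(\theta)-1}$ at infinity, we
call $s(\theta)$ the {\sl smoothness index}. In the examples below,
$a_\theta(t)$ behaves like a multiple of $t_+^{s(\theta)}$ near zero.

CARMA and CARFIMA models have
$A_\theta(\la)=(-i\la)^{-d}P_1(-i\la)/P_2(-i\la)$, with coprime monic
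polynomials whose roots lie in the open left half-plane. For them
$s=\deg P_2-\deg P_1+d-1$. The fractional Riesz--Bessel model has
$A_\theta(\la)=(-i\la)^{-u}(1-i\la)^{-v}$ with $\theta=(u,v)$, so that $d=u$
and $s=u+v-1$. Both families satisfy (A1) and (A2) on compact sets where
$d<1/2$ and $s>-1/2$.

We write $L\in\mathcal L_2$ if $\nu\neq0$. For $1\le\alpha<2$ we write
$L\in\mathcal L_\alpha$ if, in addition, $\sigma=0$ and
$\int|x|^\alpha\nu(dx)<\infty$. Thus $\mathcal L_2$ contains all non-Gaussian
noises, and $\mathcal L_1$ consists of those of finite variation.

\section{The approach and results}\label{AR}

Fix an interior point $\theta_0$ of $\Theta$ and put $s=s(\theta_0)$. Let
\[
\mathcal S_T(\ep)=\{(\theta,M):\ |\theta-\theta_0|\le1/\log T,\
M\text{ measurable},\ \|M\|_T\le\ep\}.
\]
We call a size $\ep_T>0$ {\sl tolerable} if there are estimators
$\theta^*_T$ such that $\sqrt T(\theta^*_T-\theta_T)$ is bounded in
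probability whenever the data are generated by
$(\theta_T,M_T)\in\mathcal S_T(\ep_T)$.

\begin{thm}\label{main}
The following assertions hold.
\begin{itemize}
\item[(i)] If $L$ is Gaussian, then $\ep_T$ is tolerable if and only if
$\ep_T=O(T^{-1/4})$.
\item[(ii)] If $L$ is not Gaussian and $s>0$, then every
$\ep_T=o((\log T)^{-s})$ is tolerable. If moreover $\sigma>0$ and $\nu$ has
bounded support, then $\ep_T=K(\log T)^{-s}$ is not tolerable for large $K$.
\item[(iii)] If $L$ has finite variation, then every $\ep_T\to0$ is tolerable.
\end{itemize}
The estimators do not use $(\sigma,\nu)$. The negative assertions hold even
if $(\sigma,\nu)$ is known.
\end{thm}

The order in (ii) can be explained as follows. On a window of length $1/\La$,
a Brownian increment is of order one with probability $e^{-c\La}$. Jumps
therefore stand out over the whole record once $\La\gg\log T$. Inverting the
filter $A_\theta$ at that resolution magnifies the trend by $\La^{s}$.

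We now define the estimators. Let $\Av$ denote the average over
$t\in[\sqrt T,T-\sqrt T]$. Let $\cD$ be the set of $N$th derivatives of real
functions in $C_c^\infty(\R)$, where the even integer $N$ depends only on the
family $A_\theta$ and is fixed in Section \ref{prel}. By Lemma \ref{test}
below we can choose:
\begin{itemize}
\item nonzero $g_0,\dots,g_n\in\cD$ such that
$V(\theta)=(\|g_i*a_\theta\|_2^2/\|g_0*a_\theta\|_2^2)_{i=1}^n$ satisfies
$|V(\theta)-V(\theta')|\ge c|\theta-\theta'|$ on $\Theta$;
\item $\varphi\in\cD$ with $\int\varphi^3\ne0$;
\item $\gamma\in\cD^q$, vanishing near zero, such that the real $q\times p$
matrix
$D(\theta)=-\frac1{2\pi}\int\wh\gamma\,(\nabla_\theta\log A_\theta)^\top d\la$
has rank $p$ on $\Theta$.
\end{itemize}

The {\sl preliminary estimator} $\tilde\theta_T$ minimizes over $\Theta$ the
distance from $V(\theta)$ to the vector
$(\Av[(g_i*X)^2]/\Av[(g_0*X)^2])_{i=1}^n$.

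The main estimator uses two tuning constants, $\La=\La_T\to\infty$ and
$\eta=\eta_T\to0$. Define filters by
$\wh k_\theta=\wh{\varphi(\La\,\cdot)}/A_\theta$ and
$\wh l_\theta=\wh\gamma/A_\theta$, and put
\[
\xi_\theta(t)=\int_0^Tk_\theta(t-r)X(r)\,dr,\qquad
Z_\theta(t)=\int_0^Tl_\theta(t-r)X(r)\,dr,
\]
\[
F_\theta(u)=\Av[e^{iu\xi_\theta}],\qquad
H_\theta(u)=\Av[Z_\theta e^{iu\xi_\theta}].
\]
At the true parameter, and apart from trend and edge effects,
$\xi_\theta(t)$ and $Z_\theta(t)$ are integrals of $dL$ over disjoint sets,
and so are independent. The trend multiplies the characteristic function of
$\xi_\theta$ by the Fourier transform of an unknown measure concentrated near
zero. We fit such measures together with $\theta$.

Let $\cH$ be the real Hilbert space of functions with
$g(-u)=\overline{g(u)}$ and
\[
\|g\|^2=\int_\R|g(u)|^2(1+u^2)^{-3}du<\infty .
\]
The same norm is used for vector functions. The polynomials in $\cH$ form the
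space $\cP$ spanned by $1$, $iu$ and $u^2$. A pair $(\mu,\mu')$ of measures on
$[-\eta,\eta]$ is {\sl admissible} if $\mu$ is a probability measure, and
$\mu'$ is $\R^q$-valued with total variation at most $\eta^{-1/2}$ and
$|\wh{\mu'}(0)|\le\eta^{1/2}$. The estimator $\hat\theta_T$ is obtained by
minimizing, measurably and to within $1/T$, the contrast
\begin{equation}\label{Q}
Q(\theta,\mu,\mu')=\|H_\theta\,\wh\mu-F_\theta\,\wh{\mu'}\|
\end{equation}
over admissible pairs and over $\theta\in\Theta$ with
$|\theta-\tilde\theta_T|\le r_T:=(\log\La)^{-2}$. For fixed $\theta$ this is a
convex problem.

\begin{thm}\label{upper}
Let $\ep_T\to0$, and let the data be generated by
$(\theta_T,M_T)\in\mathcal S_T(\ep_T)$.
\begin{itemize}
\item[(a)] For every $L$ we have
$\tilde\theta_T-\theta_T=O_P(T^{-1/2}+\ep_T^2)$.
\item[(b)] Let $L\in\mathcal L_\alpha$, $1\le\alpha\le2$, and suppose that
\begin{equation}\label{tune}
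\eta\to0,\quad \frac{\La}{(\log T)^{\alpha-1}}\to\infty,\quad
\La+\frac1\eta=O(\log^2T),\quad \ep_T(\La^{s}+\log\La)=o(\eta).
\end{equation}
Then $\sqrt T(\hat\theta_T-\theta_T)\overset{d}{\to}N(0,\Sigma)$, where
$\Sigma$ depends only on $\theta_0,\sigma,\nu,\varphi,\gamma$. Moreover, if
$\hat\theta_T(Y)$ is the same estimator computed from the uncontaminated
process, then
\[
\sqrt T\,\big(\hat\theta_T(X)-\hat\theta_T(Y)\big)\overset{P}{\longrightarrow}0 .
\]
\end{itemize}
\end{thm}

For the lower bounds, fix the law of $L$ and put
\[
\mathcal R_T(\ep,\delta)=\inf_{\theta^*}\
\sup_{(\theta,M)\in\mathcal S_T(\ep)}P_{\theta,M}(|\theta^*-\theta|\ge\delta),
\]
the infimum being over all estimators.

\begin{thm}\label{lower}
The following assertions hold.
\begin{itemize}
\item[(a)] Let $\nu=0$ and $\ep_T\le T^{-\beta}$ for some $\beta>0$. There is
$c>0$ such that $\liminf\mathcal R_T(\ep_T,c\ep_T^2)\ge1/2$.
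\item[(b)] Let $s>0$, $\sigma>0$, and let $\nu$ have bounded support. There are
$K,\kappa>0$ such that
\[
\liminf\mathcal R_T\big(K(\log T)^{-s},\tfrac12T^{-1/2+\kappa}\big)\ge1/2 .
\]
\end{itemize}
\end{thm}

\begin{rem}
The results apply to a fixed trend with $|M(t)|\le\ep(t)$, where $\ep$ is
nonincreasing. On $[T/2,T]$ such a trend has size at most $\ep(T/2)$.
Conversely, every function with $\|M\|_T\le\ep(T)$ obeys the envelope on
$[0,T]$. So for Gaussian models and the envelope $Ct^{-\beta}$ of
\cite{HD,GS1}, the rate $\sqrt T$ is attainable, uniformly in the above sense,
exactly when $\beta\ge1/4$.

For non-Gaussian models, discard $[0,\sqrt T]$ and take
$\La=\log T\log\log T$ and $\eta=1/\log\log T$. This one estimator satisfies
the conclusions of Theorem \ref{upper}(b) for every $L\in\mathcal L_2$ and
every trend with $M(t)=O((\log t)^{-b})$ for some $b>\max(s,0)$.
\end{rem}

\begin{rem}
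For $s\le0$, which includes the Ornstein--Uhlenbeck model,
Theorem \ref{upper}(b) allows $\ep_T=o(1/\log\log T)$ for all non-Gaussian
$L$. For $s>0$ and $L\in\mathcal L_\alpha$ with $1<\alpha<2$, it allows
$\ep_T=o((\log T)^{-(\alpha-1)s})$. We do not claim that these two orders are
sharp, or that $\Sigma$ is the smallest possible covariance.
\end{rem}

\begin{rem}
The scale of the spectral density is not part of $\theta$, and it cannot be
included. If $\sigma>0$ is unknown, the proof of Theorem \ref{lower}(a),
applied to the Brownian component alone, shows that an error of order
$\ep_T^2$ in $\sigma_L^2$ is unavoidable when $\ep_T\le T^{-\beta}$, whether or
not there are jumps.
\end{rem}

\section{Proofs of the main results}\label{Proofs}

\subsection{Preliminary estimates}\label{prel}

By (A1), $\la\partial_\la\log A_\theta$ is bounded and
$|A_\theta(\La)|\asymp\La^{-s(\theta)-1}$ for $\La\ge1$. Hence there is $N_0$
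such that, for $\La\ge1$, $\theta\in\Theta$ and $l,j\ge0$,
\begin{equation}\label{symb}
\big|(\la\partial_\la)^l\partial_\theta^j\{A_\theta(\La\la)^{\pm1}\}\big|
\le C_{l,j}(1+\log\La)^j\La^{\mp(s(\theta)+1)}\br^{N_0}.
\end{equation}
We fix an even $N\ge2N_0+5$. Every $g\in\cD$ satisfies
$|(\la\partial_\la)^l\wh g|\le C\br^{-N}$.

Take a smooth, even, real $\chi$ supported in $1/2\le|\la|\le2$ such that the
functions $\chi_j=\chi(2^{-j}\cdot)$ satisfy $\sum_{j\in\mathbb Z}\chi_j^2=1$
for $\la\neq0$.

\begin{lem}\label{dyad}
Suppose that $|(\la\partial_\la)^l\wh g|\le B_j$ on the support of $\chi_j$
for $l\le4$. Then the functions with Fourier transforms $\chi_j\wh g$ and
$\chi_j^2\wh g$ are bounded by $CB_j2^j(1+2^j|t|)^{-4}$. If
$B_j\le B2^{-4|j|}$ for all $j$, then $|g(t)|\le CB(1+|t|)^{-4}$.
\end{lem}

\begin{proof}
Estimate the inversion integral directly if $2^j|t|\le1$, and after four
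integrations by parts otherwise. The second assertion follows by summing over
$j$.
\end{proof}

\begin{lem}\label{test}
Functions $g_i$, $\varphi$ and $\gamma$ with the properties listed in
Section \ref{AR} exist.
\end{lem}

\begin{proof}
Let $x(\la)$ be real and even with $|x|\le C\br^{2N_0}$, and suppose that
$\int|\wh g|^2x=0$ for all $g\in\cD$. Applying this to $g+g(\cdot-t)$ gives
$\int|\wh g|^2x\cos(\la t)\,d\la=0$ for all $t$, so $x=0$ a.e.

Fix $g_0\ne0$ in $\cD$, and put
$x_\theta=|A_\theta|^2/\|g_0*a_\theta\|_2^2$. By (A2), neither
$x_\theta-x_{\theta'}$ nor $\ee\cdot\nabla x_\theta$ vanishes identically, so
each is detected by some $g\in\cD$. By compactness of the set of pairs
$(\theta,\ee)$, finitely many $g_i$ make the derivative of $V$ injective on
$\Theta$. This gives the required inequality when $|\theta-\theta'|$ is small.
The remaining pairs form a compact set, and finitely many further $g_i$
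separate them.

For $\varphi$ take the $N$th difference, with unit step, of a nonnegative bump
$\varphi_0$ supported in $(0,1)$. Then
$\int\varphi^3=\sum_j(-1)^j\binom Nj^3\int\varphi_0^3$. The sum equals
$\pm(3N/2)!/((N/2)!)^3$ by Dixon's identity.

Finally, let $x=\ee\cdot\nabla\log A_\theta$. Suppose that $\int\wh g\,x=0$
whenever $g$ is the $N$th derivative of a function in
$C_c^\infty(\R\setminus\{0\})$. Then the Fourier transform of $\la^Nx(\la)$ is
supported at zero, so $\la^Nx(\la)$ is a polynomial. Since
$|x|\le C\log\br$, the function $x$ is constant, contrary to (A2). Compactness
again gives finitely many components of $\gamma$ that serve all
$(\theta,\ee)$.
\end{proof}

The next lemma is the reason why the measures in (\ref{Q}) do not spoil the
rate.

\begin{lem}\label{poly}
Let $\phi_T$ be characteristic functions tending to $1$ locally uniformly,
with
\begin{equation}\label{logint}
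\int_\R\min\{-\log|\phi_T(u)|,\log T\}\,\frac{du}{1+u^2}\to0 .
\end{equation}
Let $\rho_T$ be real measures on $[-2\eta,2\eta]$, $\eta\to0$, of total
variation at most $T$. If $\phi_T\wh\rho_T$ is bounded in $\cH$, then all its
weak limit points lie in $\cP$.
\end{lem}

\begin{proof}
Let $O_T$ be the outer function in the upper half-plane with boundary modulus
$\max(|\phi_T|,1/T)$ and $O_T(i)>0$. Then $|O_T|\le1$, and $-\pi\log O_T(i)$ is
the integral in (\ref{logint}). By the Poisson formula,
\[
\frac1\pi\int|O_T(u)-1|^2\frac{du}{1+u^2}\le2-2O_T(i)\to0 .
\]
Suppose that $\phi_T\wh\rho_T\to P$ weakly along a subsequence. Since
$|O_T\wh\rho_T|\le|\phi_T\wh\rho_T|+1$, the norms $\|O_T\wh\rho_T\|$ are
bounded. Also $\wh\rho_T$ is bounded in $L^2_{\rm loc}$, so
$(O_T-\phi_T)\wh\rho_T\to0$ in $L^1_{\rm loc}$. Hence $O_T\wh\rho_T\to P$
weakly in the weighted $L^2$ space, and therefore as tempered distributions.

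The function $e^{2i\eta u}O_T(u)\wh\rho_T(u)$ is bounded and holomorphic in the
upper half-plane. Thus $O_T\wh\rho_T$ is the Fourier transform of a
distribution supported in $[-2\eta,\infty)$, and $P$ is the transform of one
supported in $[0,\infty)$. The same argument with $\overline{O_T}$ places the
support in $(-\infty,0]$. So $P$ is a polynomial, and it belongs to $\cH$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

Write $\vt=\theta_T$ for the true parameter, and extend $M=M_T$ by zero outside
$[0,T]$.

\medskip
{\sl Proof of (a).} For $g\in\cD$, the kernel $b=g*a_\vt$ is
$O((1+|t|)^{-4})$ by (\ref{symb}) and Lemma \ref{dyad}. The covariance
functions of $g*Y$ and $(g*Y)^2$ are
\[
r(t)=\sigma_L^2\int b(y)b(y+t)\,dy\quad\text{and}\quad
2r(t)^2+\int x^4\nu(dx)\int b(y)^2b(y+t)^2dy .
\]
Both have bounded $L^1$ norms. Since $|g*M|\le C\ep_T$, it follows that
\[
\Av[(g*X)^2]=\sigma_L^2\|g*a_\vt\|_2^2+O_P(T^{-1/2})+O(\ep_T^2).
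\]
Taking ratios and using the lower Lipschitz bound for $V$ proves (a).

\medskip
{\sl Proof of (b).} By (a) and (\ref{tune}),
$|\tilde\theta_T-\vt|\le r_T/2$ with probability tending to one. It is
therefore enough to consider $\theta$ in
$\Theta_T=\{|\theta-\vt|\le2r_T\}$. On this set
$\La^{s(\theta)}\asymp\La^s$.

\medskip
{\bf Step 1. The filtered processes.} By (\ref{symb}) and Lemma \ref{dyad},
\begin{equation}\label{kl}
|\partial_\theta^jk_\theta(t)|\le
\frac{C(\log\La)^j\La^{s(\theta)+1}}{(1+\La|t|)^{4}},\qquad
|\partial_\theta^jl_\theta(t)|\le\frac{C}{(1+|t|)^{4}} .
\end{equation}
Extend the integrals defining $\xi_\theta$ and $Z_\theta$ to the whole line.
For $\sqrt T\le t\le T-\sqrt T$, this changes them by at most
$\La^C\int_{|r|\ge\sqrt T}|r|^{-4}|Y(t-r)|dr$, which has $L^2$ norm at most
$\La^CT^{-3/2}$. The contrast $Q$ changes uniformly by $O_P(1/T)$. We use the
extended integrals from now on.

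Then $\xi_\theta=\xi_\theta^0+m_\theta$ and $Z_\theta=Z_\theta^0+n_\theta$,
where $m_\theta=k_\theta*M$, $n_\theta=l_\theta*M$, and
\[
\xi^0_\theta(t)=\int b_\theta(\La(t-r))\,dL(r),\qquad
Z^0_\theta(t)=\int c_\theta(t-r)\,dL(r),
\]
\[
\wh b_\theta(\la)=\wh\varphi(\la)\frac{A_\vt(\La\la)}{A_\theta(\La\la)},\qquad
\wh c_\theta=\wh\gamma\,\frac{A_\vt}{A_\theta}.
\]
In particular, $b_\vt=\varphi$ and $c_\vt=\gamma$. On $\Theta_T$,
Lemma \ref{dyad} gives
\begin{equation}\label{bc}
|\partial_\theta^jb_\theta(y)|\le\frac{C(\log\La)^j}{(1+|y|)^{4}},\qquad
|\partial_\theta^jc_\theta(t)|+|\partial_\theta^jc'_\theta(t)|
\le\frac C{(1+|t|)^{4}} .
\end{equation}
On all of $\Theta$ the same bounds hold with an additional factor $\La^C$. By
(\ref{kl}) and (\ref{tune}), $|m_\theta|+|n_\theta|\le\eta$ on $\Theta_T$ for
large $T$.

Define the measures $\mu_\theta=\Av[\delta_{m_\theta}]$ and
$\mu'_\theta=\Av[n_\theta\delta_{m_\theta}]$ on $[-\eta,\eta]$, where
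$\delta_x$ is the unit mass at $x$. Put
$\phi_\theta(u)=Ee^{iu\xi^0_\theta(0)}$ and
$S_\theta(u)=E[Z_\theta^0(0)e^{iu\xi^0_\theta(0)}]$. By stationarity,
\begin{equation}\label{means}
EF_\theta=\phi_\theta\wh\mu_\theta,\qquad
EH_\theta=\phi_\theta\wh{\mu'_\theta}+S_\theta\wh\mu_\theta .
\end{equation}
From (\ref{bc}) we obtain
\begin{equation}\label{phi}
|\phi_\theta(u)-1|\le C|u|\La^{-1/2},\qquad
|\phi_\theta(u)-\phi_\vt(u)|\le C|u||\theta-\vt| .
\end{equation}

We check (\ref{logint}) for $\phi_\theta$, uniformly on $\Theta_T$. We have
$-\log|\phi_\theta(u)|=\La^{-1}\int|\re\psi(ub_\theta(y))|\,dy$. If
$\alpha>1$, this is at most $C|u|^\alpha/\La$, and
\[
\int\min\{C|u|^\alpha/\La,\log T\}\,u^{-2}du
\le C\big((\log T)^{\alpha-1}/\La\big)^{1/\alpha}\to0 .
\]
If $\alpha=1$, the identity
$\int|\re\psi(ub)|u^{-2}du=\pi|b|\int|x|\nu(dx)$ bounds the integral in
(\ref{logint}) by $C/\La$.

\medskip
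{\bf Step 2. The signal.} Put $\Psi(u)=-i\int\psi'(u\varphi(y))\,dy$. Then
$|\Psi(u)|\le C|u|$, while
\[
\Psi'''(0)=-i\int x^4\nu(dx)\int\varphi^3\ne0 .
\]
Hence $\Psi\in\cH\setminus\cP$. This is the only place where $\nu\ne0$ is
used. With $D=D(\theta_0)$ and $\Delta=\theta-\vt$, we claim that uniformly on
$\Theta_T$,
\begin{equation}\label{signal}
\|\La S_\theta-\Psi D\Delta\|=o(|\Delta|).
\end{equation}
Differentiation of the joint characteristic function gives
\[
\La S_\theta(u)=-i\phi_\theta(u)\int c_\theta(y/\La)\,\psi'(ub_\theta(y))\,dy,
\]
and by (\ref{bc}),
\[
c_\theta(y/\La)=\gamma(y/\La)+D(\vt)\Delta+O(|\Delta|^2+|\Delta||y|/\La).
\]
The first term vanishes unless $|y|\ge c\La$. There $\varphi(y)=0$, so
$|b_\theta(y)|\le C|\Delta||y|^{-4}\log\La$. The first and third terms thus
contribute $o(|u||\Delta|)$ to the integral. For the second term,
\[
\int|\psi'(ub_\theta)-\psi'(u\varphi)|\,dy\le C|u|\,r_T\log\La=o(|u|).
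\]
Together with (\ref{phi}) and $D(\vt)\to D$, this proves (\ref{signal}).

\medskip
{\bf Step 3. Dependence of the fluctuations on $\theta$.} Let
$\Omega_\theta=(F_\theta-EF_\theta,H_\theta-EH_\theta)$. We show that
\begin{equation}\label{equi}
\sup_{\theta\in\Theta_T}\|\nabla_\theta\Omega_\theta\|=O_P(T^{-c}).
\end{equation}
The $L^4$ norm of $\int g\,dL$ is at most $C(\|g\|_2+\|g\|_4)$. By Sobolev's
inequality on a fixed ball about $\theta_0$, the supremum over that ball of
$|\partial_\theta^j\xi_\theta(t)|+|\partial_\theta^jZ_\theta(t)|$, $j\le2$, has
$L^4$ norm at most $\La^C$. The second derivatives of $e^{iu\xi_\theta}$ and
$Z_\theta e^{iu\xi_\theta}$ involve at most three such factors and two powers
of $u$. Hence $\theta\mapsto\nabla\Omega_\theta$ has Lipschitz constant
$O_P(\La^C)$.

For fixed $\theta$, the gradients of $F_\theta$ and $H_\theta$ are the averages
of $iu\nabla\xi_\theta e^{iu\xi_\theta}$ and
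$(\nabla Z_\theta+iuZ_\theta\nabla\xi_\theta^\top)e^{iu\xi_\theta}$. Cut off
the kernels of all the stochastic integrals in these expressions at lag
$T^{1/4}$. By (\ref{bc}), the expected norm of the error is at most
$\La^CT^{-3/4}$. The truncated integrands are $2T^{1/4}$-dependent, and their
squared norms have expectation at most $\La^C$. Therefore
$E\|\nabla\Omega_\theta\|\le\La^CT^{-3/8}$. A net in $\Theta_T$ of mesh
$T^{-1/(8p)}$ has $O(T^{1/8})$ points, and (\ref{equi}) follows.

\medskip
{\bf Step 4. The fluctuations at the true parameter.} We omit the subscript
$\vt$ from $\xi^0,Z^0,m,n,\phi$, and put $U_t(u)=e^{iu\xi^0(t)}-\phi(u)$. This
variable is centered, satisfies $E|U_t(u)|^2\le Cu^2/\La$, and depends only on
the increments of $L$ in a window $J_t$ of length $C/\La$ about $t$. The
variable $Z^0(t)$ does not involve the increments in $[t-c,t+c]$. Consider
\[
B(t,t')=E[Z^0(t)U_t(u)\,Z^0(t')^\top U_{t'}(u')].
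\]
If $J_t$ and $J_{t'}$ intersect, then for large $T$ independence gives
\begin{equation}\label{near}
B(t,t')=E[Z^0(t)Z^0(t')^\top]\,E[U_t(u)U_{t'}(u')]=O(|uu'|/\La).
\end{equation}
If they are disjoint, split $Z^0(t)$ into the integral over $J_{t'}$ and the
rest, and split $Z^0(t')$ likewise with $J_t$. Since both $U$'s are centered,
only one of the four products has nonzero mean, and
\begin{equation}\label{far}
B(t,t')=E[Z^0(t)U_{t'}(u')]\,E[Z^0(t')U_t(u)]^\top=O(|uu'|/\La^2).
\end{equation}
The last bound holds because each window integral has variance $O(1/\La)$.
Also, $B(t,t')=0$ for $|t-t'|>C$. Consequently, for any deterministic $w(t)$
with $|w|\le1$,
\begin{equation}\label{var}
E|\Av[wU(u)]|^2+E|\Av[wZ^0U(u)]|^2\le\frac{Cu^2}{\La^2T}.
\end{equation}

Define $W_T=\La\sqrt T\Av[Z^0U]$, which depends on neither $M$ nor $\vt$. By
(\ref{var}), $E|W_T(u)|^2\le Cu^2$. The same argument applied to
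$\partial_uU_t$ gives $E|W_T'(u)|^2\le C$. By Rellich's theorem, $W_T$ is tight
in $\cH^q$.

Evaluating (\ref{near}) and (\ref{far}) through $\psi$, we find that
\[
E[W_T(u)W_T(u')^\top]\to\sigma_L^2\,\Gamma(u,u')\int\gamma(t)\gamma(t)^\top dt
+\Psi(u)\Psi(u')\int\gamma(t)\gamma(-t)^\top dt,
\]
with the left side bounded by $C|uu'|$. Here
\[
\Gamma(u,u')=\iint\{\psi(u\varphi(y)+u'\varphi(y'))-\psi(u\varphi(y))
-\psi(u'\varphi(y'))\}\,dy\,dy' .
\]
So the variance of any continuous linear functional of $W_T$ converges. On
splitting time into unit intervals, such a functional becomes a normalized sum
of centered variables with a fixed range of dependence, bounded variances, and
fourth moments $O(\La^4)$. Lyapunov's condition holds because $\La^4/T\to0$.
By the central limit theorem for finitely dependent arrays \cite{Or}, $W_T$
converges in law to a centered Gaussian element of $\cH^q$.

\medskip
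{\bf Step 5. Expansion of the contrast.} Let $\zeta=\Av[Z^0\delta_m]$. This
random measure on $[-\eta,\eta]$ has total variation $O_P(1)$, and
$E|\wh\zeta(u)|^2\le C/T$. We have exactly
\begin{align*}
F_\vt-EF_\vt&=\Av[e^{ium}U],\\
H_\vt-EH_\vt&=\phi\wh\zeta+\Av[Z^0U]+\Av[(e^{ium}-1)Z^0U]+\Av[ne^{ium}U].
\end{align*}
By (\ref{var}), the last two averages have norm $O_P(\eta/(\La\sqrt T))$.
Every admissible pair satisfies
\[
|\wh\mu|\le1,\qquad|\wh\mu(u)-1|\le\eta|u|,\qquad
|\wh{\mu'}(u)|\le\min\{\eta^{1/2}(1+|u|),\eta^{-1/2}\}.
\]
Hence $W_T(\wh\mu-1)$ and $\La\sqrt T(F_\vt-EF_\vt)\wh{\mu'}$ have norm
$o_P(1)$, uniformly in the pair.

Put $h=\sqrt T(\theta-\vt)$. After multiplication by $\La\sqrt T$, replacing
$\Omega_\theta$ by $\Omega_\vt$ costs $O_P(\La\eta^{-1/2}T^{-c})|h|$, by
(\ref{equi}). Replacing $\phi\wh\zeta$ by $\phi_\theta\wh\zeta$ costs
$O_P(\La T^{-1/2})|h|$, by (\ref{phi}). Using (\ref{means}) and
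(\ref{signal}), we conclude that
\begin{equation}\label{exp}
\La\sqrt T\,(H_\theta\wh\mu-F_\theta\wh{\mu'})
=\phi_\theta\wh\rho+\Psi Dh+W_T+o_P(1)(1+|h|)
\end{equation}
in $\cH^q$, uniformly over $\Theta_T$ and admissible pairs, where
\[
\rho=\La\sqrt T\,\{(\mu_\theta'+\zeta)*\mu-\mu_\theta*\mu'\}.
\]
The measure $\rho$ is supported in $[-2\eta,2\eta]$. With probability tending
to one its total variation is at most $T$, for all these $\theta,\mu,\mu'$.

\medskip
{\bf Step 6. Minimization.} Let $\Psi^\perp\ne0$ be the component of $\Psi$
orthogonal to $\cP$. For $W\in\cH^q$, the function $\|P+\Psi Dh+W\|$ has a
unique minimizer $(P^*,h^*)\in\cP^q\times\R^p$, and
\[
h^*(W)=-\|\Psi^\perp\|^{-2}(D^\top D)^{-1}D^\top(W,\Psi^\perp),
\]
with the inner product taken in each coordinate. We prove that
$\hat h=\sqrt T(\hat\theta_T-\vt)$ satisfies
\begin{equation}\label{lin}
\hat h=h^*(W_T)+o_P(1).
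\end{equation}
In view of Step 4, this gives both assertions of (b).

Outside events of arbitrarily small probability, $W_T$ stays in a compact set,
and the $o_P$ and $O_P$ terms above obey deterministic bounds of the same
orders. It suffices to take a sequence of such outcomes along which
$W_T\to W$, and to show that $\hat h\to h^*(W)$.

First we exhibit a competitor. Let $\tau$ be the measure with
$\wh\tau(u)=P^*(2\eta^{-1}\sin(\eta u/2))$. It is real, is supported in
$[-\eta,\eta]$, and has total variation $O(\eta^{-2})$. The choice
\[
\theta=\vt+h^*/\sqrt T,\qquad\mu=\mu_\theta,\qquad
\mu'=\mu'_\theta+\zeta-\tau/(\La\sqrt T)
\]
is allowed for large $T$. For this choice,
$\phi_\theta\wh\rho=\phi_\theta\wh\mu_\theta\wh\tau\to P^*$ in norm, by
dominated convergence. So the value $\hat Q$ of the contrast at the estimator
satisfies
\begin{equation}\label{limsup}
\limsup\La\sqrt T\,\hat Q\le\|P^*+\Psi Dh^*+W\| .
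\end{equation}

Now evaluate (\ref{exp}) at the estimator. If $|\hat h|\to\infty$ along a
subsequence, we may assume that $\hat h/|\hat h|\to\ee$. Then
$\phi_{\hat\theta}\wh\rho/|\hat h|\to-\Psi D\ee$. By Lemma \ref{poly} this
limit lies in $\cP^q$, which is impossible since $D\ee\neq0$ and
$\Psi\notin\cP$. Thus $\hat h$ is bounded, and so is
$\phi_{\hat\theta}\wh\rho$.

Along a further subsequence of any subsequence, $\hat h\to h$ and
$\phi_{\hat\theta}\wh\rho\to P$ weakly, with $P\in\cP^q$ by Lemma \ref{poly}.
Weak lower semicontinuity and (\ref{limsup}) give
$\|P+\Psi Dh+W\|\le\|P^*+\Psi Dh^*+W\|$. Hence $h=h^*$. This proves
(\ref{lin}) and Theorem \ref{upper}. \qed

\subsection{Proof of Theorem \ref{lower}}

Fix a unit vector $\ee$. Write $\theta^\tau=\theta_0+\tau\ee$ and
$A=A_{\theta_0}$. Suppose that $\delta\le1/\log T$, and that $M_0,M_1$ are
random functions, independent of $L$, such that
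\begin{equation}\label{two}
P(\|M_i\|_T\le\ep_T)\to1,\qquad
\TV(Y_{\theta_0}+M_0,\;Y_{\theta^\delta}+M_1)\to0 .
\end{equation}
Here $\TV$ is the total variation distance between laws on $L^2[0,T]$. Replace
$M_i$ by zero when it exceeds the bound, and use its law as a prior. Le Cam's
two-point inequality then gives
$\liminf\mathcal R_T(\ep_T,\delta/2)\ge1/2$. We shall verify (\ref{two}).

Choose $\iota>0$ so small that
\begin{equation}\label{iota}
2^{j/2}|A(2^j)|\,2^{\iota|j|}\le C2^{-c|j|},\qquad j\in\mathbb Z .
\end{equation}
This is possible since $d(\theta_0)<1/2$ and $s>-1/2$. By (A1),
$|A_{\theta^\tau}/A|^{\pm1}\le C\br^{C\tau}$. For small $\delta$, the mean
value theorem shows that $R=|A_{\theta^\delta}/A|^2-1$ satisfies
$|(\la\partial_\la)^lR|\le C_0\delta\br^\iota$ for $l\le4$. Put
\[
w_1=2C_0\delta\br^\iota,\qquad w_0=w_1+R,
\]
so that $w_i\asymp\delta\br^\iota$. Let $G_i$ be centered stationary Gaussian
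processes, independent of $L$, with spectral densities
$\sigma^2|A|^2w_i/2\pi$. Since
\begin{equation}\label{match}
|A|^2+|A|^2w_0=|A_{\theta^\delta}|^2+|A|^2w_1,
\end{equation}
the Gaussian components of $Y_{\theta_0}+G_0$ and $Y_{\theta^\delta}+G_1$ have
the same law.

\medskip
{\sl Proof of (a).} Let $\delta=c_0\ep_T^2$ with $c_0\le1$, and take
$\iota\le\beta/2$. In view of (\ref{match}), it is enough to replace $G_i$ by a
process of size $O(\sqrt\delta)$ at a negligible cost in total variation.

Fix $i$. Define $\wh g_j=\sigma2^{-j/2}\chi_j|A|\sqrt{w_i}$ and
$g_{jn}=g_j(\cdot-n2^{-j})$ for $j,n\in\mathbb Z$. The function
$r\mapsto g_j(t-r)g_j(t'-r)$ has spectrum in $[-2^{j+2},2^{j+2}]$, so Poisson
summation gives
\[
\sum_ng_{jn}(t)g_{jn}(t')=2^j\int g_j(t-r)g_j(t'-r)\,dr .
\]
Hence $G_i$ has the law of $\sum_{j,n}\zeta_{jn}g_{jn}$, with independent
standard normal $\zeta_{jn}$. By Lemma \ref{dyad} and (\ref{iota}),
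\begin{equation}\label{gjn}
|g_{jn}(t)|\le C\sqrt\delta\,2^{-c|j|}(1+|2^jt-n|)^{-4}.
\end{equation}

Fix an integer $k>8/\beta$. Gauss quadrature provides a bounded variable
$\zeta^*$ whose first $k$ moments are those of $N(0,1)$. Define $M_i$ by
replacing $\zeta_{jn}$ with independent copies of $\zeta^*$ on the index set
$\mathcal J=\{2^{|j|}\le T,\ |n|\le T^3\}$.

By (\ref{gjn}), the sum over $\mathcal J$ is bounded by $C\sqrt\delta$. For the
other terms, use
$\sup_{j,n}|\zeta_{jn}|/\sqrt{\log(2+|j|+|n|)}<\infty$ a.s. On $[0,T]$, the
levels with $2^{|j|}>T$ contribute
$O_P(\sqrt\delta)\sum_{2^{|j|}>T}2^{-c|j|}\sqrt{|j|}=o_P(\sqrt\delta)$. The
remaining terms have $|n|>T^3$ and $2^jt\le T^2$, and also contribute
$o_P(\sqrt\delta)$. So the first relation in (\ref{two}) holds for small $c_0$.

For $(j,n)\in\mathcal J$, let $x$ be the norm of $g_{jn}$ in the
Cameron--Martin space of $Y_\theta$, where
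$\theta\in\{\theta_0,\theta^\delta\}$. Then
\[
x^2=\frac1{2\pi\sigma^2}\int|\wh g_j/A_\theta|^2d\la
\le C\delta2^{2\iota|j|}\le CT^{-\beta}.
\]
We can write $Y_\theta$ as $\zeta'g_{jn}/x$ plus an independent process, with
$\zeta'$ standard normal. One replacement therefore costs at most
$\TV(\zeta'+x\zeta_{jn},\zeta'+x\zeta^*)\le Cx^k$, by Taylor's formula in $L^1$
for translates of the normal density. Since $|\mathcal J|\le T^4$, the total
cost is $O(T^{4-k\beta/2})\to0$. This proves (a).

\medskip
For (b) we need two lemmas. Let $G$ be a centered stationary Gaussian process
with spectral density $f_G>0$. Its Cameron--Martin space $\mathbb K$ has the
norm
\[
\|v\|_{\mathbb K}^2=\frac1{2\pi}\int|\tilde v|^2d\la,\qquad
\tilde v:=\wh v/\sqrt{2\pi f_G}.
\]
Let $I_n$ be the multiple Wiener integrals associated with $G$. The density of
the shift by $v\in\mathbb K$ is
$\mathcal E(v)=\sum_{n\ge0}I_n(v^{\otimes n})/n!$ (see \cite{Ja}).

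\begin{lem}\label{tv}
Let $\Pi_0,\Pi_1$ be measures on a bounded subset of $\mathbb K$ with
$\int\|v\|_{\mathbb K}^2d\Pi_i<\infty$. Let $N_i$ be the compensated sum of the
points of a Poisson process with intensity $\Pi_i$, independent of $G$. Put
$\Phi(\Pi)=\int(\mathcal E(v)-1-I_1(v))\,\Pi(dv)$. Then
\[
\TV(G+N_0,G+N_1)\le E|\Phi(\Pi_1)-\Phi(\Pi_0)| .
\]
\end{lem}

\begin{proof}
The integrand of $\Phi$ has $L^2$ norm $O(\|v\|_{\mathbb K}^2)$ on bounded
sets, so $\Phi(\Pi_i)$ is well defined. For $0\le x\le1$, let $N_x$ correspond
to the intensity $(1-x)\Pi_0+x\Pi_1$. For $y\in L^2[0,T]$, the
L\'evy--Khintchine and Cameron--Martin formulas give
\begin{align*}
\frac d{dx}Ee^{i(y,G+N_x)}
&=Ee^{i(y,G+N_x)}\int\big(e^{i(y,v)}-1-i(y,v)\big)(\Pi_1-\Pi_0)(dv)\\
&=E\big[e^{i(y,G+N_x)}(\Phi(\Pi_1)-\Phi(\Pi_0))\big].
\end{align*}
Characteristic functionals determine finite signed measures. So the difference
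of the two laws is
$\int_0^1E[\mathbf 1\{G+N_x\in\cdot\}(\Phi(\Pi_1)-\Phi(\Pi_0))]\,dx$, and the
bound follows.
\end{proof}

\begin{lem}\label{extra}
Let $z_*>0$. There are $c,C>0$ such that for each $k\ge1$ one can find
$z_1,\dots,z_k\in[z_*,z_*+1]$ and real $c_1,\dots,c_k$ with
$\sum|c_j|\le C^k$ and
\[
\Big\|f(0)-\sum_jc_jf(z_j)\Big\|\le e^{-ck}\sup\|f\|
\]
for all bounded holomorphic Hilbert-valued $f$ on $\{\re z>-1/8\}$.
\end{lem}

\begin{proof}
The map $w=z/(z+1/4)$ takes the half-plane onto the unit disk, and
$[z_*,z_*+1]$ onto a compact interval in $(0,1)$. Regard $f$ as a function of
$w$. Take $k$ equally spaced points $w_j$ in that interval, and let
$B(w)=\prod_j(w_j-w)/(1-w_jw)$. For $r$ close to $1$,
\[
\frac{B(0)}{2\pi i}\oint_{|w|=r}\frac{f(w)\,dw}{wB(w)}
=f(0)+\sum_j\frac{B(0)}{w_jB'(w_j)}f(w_j).
\]
Letting $r\to1$ bounds the norm of the left side by
$B(0)\sup\|f\|\le e^{-ck}\sup\|f\|$. Finally, $B(0)/w_j\le1$ and
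\[
|B'(w_j)|\ge\prod_{i\ne j}|w_i-w_j|\ge(c/k)^{k-1}(j-1)!\,(k-j)!\ge C^{-k}.
\qedhere
\]
\end{proof}

{\sl Proof of (b).} Take $\iota<\min(1/8,s/2)$, and set
\[
\delta=T^{-1/2+\kappa},\qquad\tau_*=T^{-3\kappa},\qquad
\La=(\kappa/C_1)\log T .
\]
The constants $C_1$ and $\kappa<1/8$ are chosen below, in this order. In
Steps 1 and 2, all constants are independent of $\kappa$ and $C_1$ once $T$ is
large.

\medskip
{\bf Step 1. Masking the high frequencies.} Let $G_*$ be an independent
centered stationary Gaussian process with spectral density
$|A(\la)|^2(|\la|/\La)^{1+s}\mathbf 1\{|\la|>\La\}$. Let $G$ be the sum of
$G_*$ and the common Gaussian component in (\ref{match}). Since $\sigma>0$,
\[
f_G(\la)\ge c|A(\la)|^2(1+|\la|/\La)^{1+s}.
\]

For a real kernel $v$, let $\Pi[v]$ be the image of $dr\,\nu(dx)$ on
$[-T,2T]\times\R$ under $(r,x)\mapsto xv_r$, where $v_r=v(\cdot-r)$. With
$\nu_n=\int x^n\nu(dx)$ we have
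\[
\Phi[v]:=\Phi(\Pi[v])=\sum_{n\ge2}\frac{\nu_n}{n!}
I_n\Big(\int_{-T}^{2T}v_r^{\otimes n}dr\Big).
\]
Use this series to define $\Phi[v]$ for complex $v$ as well, and put
$\|v\|_*=\|\tilde v\|_2+\|\tilde v\|_4$. Plancherel's theorem gives
$\int|(v_r,v)_{\mathbb K}|^2dr=\|\tilde v\|_4^4/2\pi$. Therefore, for $n\ge2$,
\[
\Big\|\int_{-T}^{2T}v_r^{\otimes n}dr\Big\|^2
\le3T\int|(v_r,v)_{\mathbb K}|^ndr\le3T\|v\|_*^{2n}.
\]
As $\nu$ has bounded support, $|\nu_n|\le C^n$. Thus $\Phi$ is an entire map
from the space normed by $\|\cdot\|_*$ into $L^2(P)$, and
\begin{equation}\label{Phi}
\|\Phi[v]\|_{L^2(P)}\le\sqrt{3T}\exp(C\|v\|_*^2).
\end{equation}

Let $\omega(\la)=|\la|/\sqrt{1+\la^2}$, and define
\[
\wh v_{\tau,z}(\la)=A_{\theta^\tau}(\la)\,\omega(\la/\La)^z,\qquad
0\le\tau\le\tau_*,\quad\re z>-1/8 .
\]
Thus $v_{\tau,0}=a_{\theta^\tau}$. For large $T$,
\[
|\tilde v_{\tau,z}(\La\la)|\le C\br^\iota\omega(\la)^{-1/8}(1+|\la|)^{-(1+s)/2},
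\]
and the right side belongs to $L^2\cap L^4$. Hence
$\|v_{\tau,z}\|_*\le C\sqrt\La$, and $v_{\tau,z}$ is holomorphic in $z$.
Differentiation in $\tau$ only introduces logarithmic factors, so the first two
$\tau$-derivatives have norm at most $C\La$. By (\ref{Phi}) and Cauchy's
estimates, we can choose $C_1$ so that
\begin{equation}\label{Phib}
\|\Phi[v_{\tau,z}]\|_{L^2(P)}+\|\partial_\tau^2\Phi[v_{\tau,0}]\|_{L^2(P)}
\le\sqrt T e^{C_1\La}=T^{1/2+\kappa}.
\end{equation}

\medskip
{\bf Step 2. Imitating the change of kernel by rare small pulses.} Taylor's
formula and (\ref{Phib}) give, in $L^2(P)$,
\[
\Phi[v_{\delta,0}]-\Phi[v_{0,0}]
=\frac\delta{\tau_*}\big(\Phi[v_{\tau_*,0}]-\Phi[v_{0,0}]\big)
+O(\delta\tau_*T^{1/2+\kappa}),
\]
and the remainder is $O(T^{-\kappa})$. Apply Lemma \ref{extra} with
$z_*=N_0+3$, where $N_0$ is the exponent in (\ref{symb}), and with the least
$k$ for which $e^{-ck}\le T^{-6\kappa}$. Since
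$(\delta/\tau_*)T^{1/2+\kappa}=T^{5\kappa}$, we obtain
\begin{equation}\label{imit}
\Phi[a_{\theta^\delta}]-\Phi[a_{\theta_0}]
=\frac\delta{\tau_*}\sum_{j=1}^kc_j
\big(\Phi[v_{\tau_*,z_j}]-\Phi[v_{0,z_j}]\big)+O(T^{-\kappa}).
\end{equation}
The coefficients satisfy $(\delta/\tau_*)\sum|c_j|\le CT^{-1/2+C\kappa}$. Fix
$\kappa$ so small that this is at most $T^{-1/4}$ for large $T$.

Group the $2k$ terms by the sign of their coefficient, and write
\[
\frac\delta{\tau_*}\sum_jc_j\big(\Pi[v_{\tau_*,z_j}]-\Pi[v_{0,z_j}]\big)
=\Pi^+-\Pi^- .
\]
Let $N^\pm$ be the compensated Poisson sums with intensities $\Pi^\pm$. Let
$R_0$ and $R_1$ be copies of the contributions to $Y_{\theta_0}$ and
$Y_{\theta^\delta}$, respectively, of the compensated jumps outside $[-T,2T]$.
Define
\[
M_0=G_0+G_*+R_1+N^+,\qquad M_1=G_1+G_*+R_0+N^-,
\]
with all summands independent of each other and of $L$.

The two contaminated processes then have the laws of $G+N_i+R_0+R_1$, $i=0,1$,
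with independent summands, where $N_i$ is the compensated Poisson sum with
intensity
\[
\Pi_0=\Pi[a_{\theta_0}]+\Pi^+,\qquad\Pi_1=\Pi[a_{\theta^\delta}]+\Pi^- .
\]
By Lemma \ref{tv} and (\ref{imit}), their total variation distance is
$O(T^{-\kappa})$.

\medskip
{\bf Step 3. The size of the trends.} Constants may now depend on $\kappa$.
Suppose that a centered stationary Gaussian process has a spectral density $f$
with $\int f(\la)(1+|\la|/\La)^\iota d\la\le V$. Its variance is at most $V$,
and its increments over a lag $t$ have variance at most $CV|\La t|^\iota$. By
the inequalities of Dudley and Borell \cite{AT}, its supremum norm on $[0,T]$
is at most $C\sqrt{V\log T}$ with probability tending to one. For $G_i$ we may
take $V=C\delta$, by (\ref{iota}). For $G_*$ we may take $V=C\La^{-2s-1}$.
Thus, with probability tending to one,
\begin{equation}\label{s1}
\|G_i\|_T+\|G_*\|_T\le C(\log T)^{-s}.
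\end{equation}

Next choose $d'\in(0,1/2)$ with $d'>d(\theta_0)$. For $\theta$ near $\theta_0$
we have $|A_\theta(\la)|\le C|\la|^{-d'}$. Lemma \ref{dyad} gives
$|a_\theta(t)|\le C|t|^{d'-1}$ and $|a'_\theta(t)|\le C|t|^{d'-2}$ for
$t\ne0$. Only lags of length at least $T$ enter $R_i$ on $[0,T]$, so
\begin{equation}\label{s2}
E\|R_i\|_T\le E|R_i(0)|+\int_0^TE|R_i'(t)|\,dt\le CT^{d'-1/2}.
\end{equation}

It remains to bound $N^\pm$. Each is a sum of at most $2k=O(\log T)$
independent terms $\int v_l(t-r)\,dL_l(r)$. Here $v_l$ is one of the kernels on
the right side of (\ref{imit}). The process $L_l$ is constant outside
$[-T,2T]$. On that interval it is a centered pure-jump L\'evy process with
L\'evy measure $\varrho_l\nu$, where $\varrho_l\le T^{-1/4}$.

By the choice of $z_*$, the function $\wh{v_l'}(\La\la)$ and its first four
derivatives under $\la\partial_\la$ are bounded by
$C\La^{-s}\min(|\la|^3,|\la|^{-s/2})$. Lemma \ref{dyad} yields
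\[
|v_l'(t)|\le C\La^{1-s}\bar g(\La t),\qquad
\bar g(t)=\sum_j2^j\min(2^{3j},2^{-js/2})(1+2^j|t|)^{-4}.
\]
Since $s>0$, we have $\int(1+|t|)\bar g(t)\,dt<\infty$. Integration by parts
gives
\[
\int v_l(t-r)\,dL_l(r)=\int v_l'(r)\,(L_l(t-r)-L_l(t))\,dr .
\]
Consequently, with $o_{ln}=\sup_{n\le t\le n+1}|L_l(t)-L_l(n)|$,
\begin{equation}\label{s3}
\|N^\pm\|_T\le C\La^{-s}\max_{n\in\mathbb Z}\sum_lo_{ln}.
\end{equation}
Let $\nu$ be supported in $[-J,J]$, and put $y=(\log T)/(8J)$. Then
\[
\log Ee^{\pm y(L_l(n+1)-L_l(n))}\le C\varrho_ly^2e^{yJ}\to0,
\]
so $Ee^{yo_{ln}}\le C$ by Doob's inequality. Only $O(T)$ values of $n$
contribute to (\ref{s3}). By independence in $l$,
\[
P\Big(\max_n\sum_lo_{ln}>x\Big)\le CT\,C^{2k}e^{-xy},
\]
which tends to zero for a sufficiently large constant $x$.

Together, (\ref{s1})--(\ref{s3}) show that $\|M_i\|_T\le K(\log T)^{-s}$ with
probability tending to one, for some $K$. Hence (\ref{two}) holds, which
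completes the proof of Theorem \ref{lower}. \qed

\subsection{Proof of Theorem \ref{main}}

Any size smaller than a tolerable one is tolerable.

In (i), sufficiency is Theorem \ref{upper}(a). If $T^{1/4}\ep_T$ is unbounded,
apply Theorem \ref{lower}(a) to $\min(\ep_T,T^{-1/5})$.

In (ii), we may enlarge $\ep_T$ so that $x_T=\ep_T(\log T)^s$ tends to zero and
is at least $1/\log\log T$. Then (\ref{tune}) holds with $\alpha=2$,
$\La=\log T\,\log(1/x_T)$ and $\eta=\sqrt{x_T}$, and Theorem \ref{upper}(b)
applies. The negative assertion follows from Theorem \ref{lower}(b).

In (iii), we may assume that $\ep_T\ge1/\log T$. Then (\ref{tune}) holds with
$\alpha=1$, $\La=\log(1/\ep_T)$ and $\eta=\sqrt{\ep_T}$, and
Theorem \ref{upper}(b) applies again. \qed

\end{document}
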